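\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Xo}{X^\circ}
\newcommand{\m}{\mathbf m}
\newcommand{\W}{\mathcal W}
\newcommand{\tp}{\tau_{\mathrm{prod}}}
\newcommand{\ti}{\tau_\infty}
\newcommand{\Cont}{\mathsf{Cont}}
\newcommand{\Bor}{\mathsf{Bor}}
\newcommand{\kc}{k^{\mathrm{cont}}}
\newcommand{\kb}{k^{\mathrm{Bor}}}
\newcommand{\ec}{\varepsilon^{\mathrm{cont}}}
\newcommand{\eb}{\varepsilon^{\mathrm{Bor}}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Which Nonlinear Stream Evaluations Have Finite Memory?\\
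Rigidity, Measurable Encoders, and Optimal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu recently proved that, for an absolutely summable weighted sum of expected
rewards, the least dimension of a continuous autonomous continuation state is
the Hankel rank of the weights. In the same architecture of one-step prefixes
and mixtures, we determine this dimension for every criterion that is
continuous on the cube of reward streams in the product topology, without any
linearity or smoothness. It is the rank of a block Hankel matrix of averaged
weak derivatives, and an affine recursion attains it. The same value is
obtained for Hausdorff state spaces measured by covering dimension, and for
Borel encoders into Euclidean space whose updates are continuous. We also
identify the optimal uniform error of an exact $k$-dimensional recursion with
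an inexact output. For summable weights and continuous encoders, it is exactly
half the $\ell^1$ distance from the weights to the sequences of Hankel rank at
most $k$. The main step is a rigidity theorem: a continuous $k$-dimensional
state that supports these updates is a function of at most $k$ linear
statistics that are closed under the shift.
\end{abstract}

\section{Introduction}

A recursive policy evaluation replaces the future by a summary and updates that
summary one stage at a time. Xu \cite{xu} asked how large the summary must be
when the evaluated object is a stream $x\in X=[0,1]^{\mathbb N_0}$ of expected
stage rewards and no clock is available. The updates to be supported are those
of a Markov decision process, which places a current reward in front of a
mixture of continuations. For the weighted criterion
\[
E_w(x)=\sum_{n\ge0}w_nx_n,\qquad w\in\ell^1,
\]
Theorem~3.2 of \cite{xu} shows that the least Euclidean dimension of an exact
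continuous summary is the rank $r_w$ of the Hankel matrix $(w_{i+j})_{i,j\ge0}$.

That theorem concerns a linear criterion, a continuous encoder, a Euclidean
state, and exact recovery. We extend it in each of these four respects.

\subsection{Memory dimension and main results}

Call a bounded sequence $d$ \emph{invisible} to a criterion $E:X\to\R$ if $E$
is constant along every line parallel to $d$, or to $d$ delayed by any number
of stages. If $E$ is continuous along finite mixtures, the invisible sequences
form a linear space. Its codimension $r_E$ is the \emph{temporal rank} of $E$.
For weighted criteria, $r_{E_w}=r_w$.

Our first result, Theorem~\ref{thm:main}, shows that $r_E$ is the exact memory
dimension of every such criterion. In particular, if $E$ is continuous in the
product topology, then
\[
k_{\min}^{\mathrm{cont,aut}}(E)=r_E=\rank H_E,
\]
where the left side is the dimension defined in \cite{xu} and $H_E$ is a block
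Hankel matrix of averaged weak derivatives of $E$. The dimension does not drop
if the state lies in a Hausdorff space measured by covering dimension. Nor does
it drop if a Euclidean encoder is only Borel, provided that its updates are
continuous. Whenever $r_E$ is finite, a minimal state can be chosen linear in
the stream, with an affine backup for any finite number of successors.

Our second result, Theorem~\ref{thm:approx}, keeps the recursion exact and
allows an error in the output. Put
\[
D_k(w)=\inf\{\|w-v\|_1: v\in\ell^1,\ r_v\le k\}.
\]
The infimal uniform error for $E_w$ in dimension $k$ is $\frac12D_k(w)$ for
continuous encoders. For Borel Euclidean encoders with continuous updates and
$k\ge1$, it is $\frac12D_k(w_1,w_2,\ldots)$. For continuous encoders we also
give an exact variational formula for every product-continuous criterion.

Both results rest on a description of the encoders themselves. Suppose that two
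streams have the same state. Mixing each of them, with a small probability,
into an arbitrary third stream shows that the encoder has arbitrarily short
periods in the direction of their delayed difference. A continuous encoder is
therefore constant in that direction throughout the cube. Dimension theory then
bounds the number of remaining directions.

\subsection{Positioning and scope}

The lower bound in \cite{xu} uses only zero prefixes, together with invariance
of domain. Ours uses the mixture contexts that are already part of the
definitions in \cite{xu}. This is unavoidable: Proposition~\ref{prop:small}
shows that the formula for continuous encoders holds for all product-continuous
criteria precisely when arbitrarily small positive branching probabilities are
allowed. The affine realization is the classical Hankel construction
\cite{fliess,sontag}, as it is in \cite{xu}.

Section~\ref{sec:setup} fixes the definitions. Sections~\ref{sec:exact}
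and~\ref{sec:approx} treat exact and approximate memory.
Section~\ref{sec:sharp} tests the hypotheses, and Section~\ref{sec:related}
discusses earlier work.

\section{Setup and memory notions}\label{sec:setup}

\subsection{Streams and contexts}

We regard $X$ as a subset of $\ell^\infty$. Its norm interior is $\Xo$, its
midpoint is $\m=(\frac12,\frac12,\ldots)$, and its product and sup-norm
topologies are $\tp$ and $\ti$. Write
\[
c\oplus x=(c,x_0,x_1,\ldots),\qquad Jx=0\oplus x,\qquad Sx=(x_1,x_2,\ldots),
\]
and let $e_0,e_1,\ldots$ be the unit sequences. Thus
$\langle a,Jx\rangle=\langle Sa,x\rangle$ for $a\in\ell^1$, and $J\ell^\infty$
is the hyperplane $\{x_0=0\}$. For $w\in\ell^1$, the Hankel rank is
$r_w=\dim\operatorname{span}\{S^iw:i\ge0\}$. Ranks and codimensions are
algebraic and take values in $\mathbb N_0\cup\{\infty\}$.

A \emph{context} is a map
\[
B[x]=c\oplus\bigl(px+(1-p)y\bigr),\qquad c,p\in[0,1],\quad y\in X.
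\]
Since $X$ is convex, these are exactly the one-hole contexts of \cite{xu}, where
each is shown to arise in a finite MDP under nonstationary randomized policies.

\subsection{Encoder classes}

An encoder $z:X\to Z$ is \emph{autonomous} if each context has an update
$T_B:z(X)\to z(X)$ with $z(B[x])=T_B(z(x))$. It \emph{realizes} $E$ if
$E=o\circ z$ for some output map $o$.

A map on a convex set is \emph{mixture continuous}, or \emph{mixture Borel}, if
its restriction to the convex hull of every finite subset is continuous, or
Borel. Continuity for $\tp$ or $\ti$ implies the first property, and Borel
measurability for either topology implies the second.

\begin{definition}[Encoder classes]
The class $\Cont_k$ consists of the mixture continuous autonomous encoders with
values in a Hausdorff space of covering dimension at most $k$. The class
$\Bor_k$ consists of the mixture Borel autonomous encoders with values in $\R^k$
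for which every $T_B$ is continuous. We write $\kc(E)$ and $\kb(E)$ for the
least $k$ such that the respective class contains a realization of $E$, or
$\infty$ if there is no such $k$.
\end{definition}

Neither class restricts the output map, and $\Cont_k$ does not restrict the
updates. For $\tau\in\{\tp,\ti\}$, let $k_\tau(E)$ be the dimension studied in
\cite{xu}. It is the least $k$ for which $E$ has a $\tau$-continuous autonomous
realization in $\R^k$ with continuous updates and output. Clearly
$k_\tau(E)\ge\kc(E)$.

\subsection{Temporal rank of a criterion}

Let $C$ be $X$ or $\Xo$. For a map $f$ on $C$, put
\[
N(f)=\{d\in\ell^\infty: f(u)=f(u')\text{ whenever }u,u'\in C
\text{ and }u'-u\in\R d\}.
\]
Lemma~\ref{lem:directions} shows that this is a linear subspace when $f$ is
mixture continuous with values in a Hausdorff space.

\begin{definition}[Temporal rank]
For a mixture continuous $E:X\to\R$, let
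\[
N_E=\{d:J^id\in N(E)\text{ for all }i\ge0\},\qquad r_E=\codim N_E.
\]
\end{definition}

Thus $N_E$ is the largest $J$-invariant subspace of $N(E)$. For $E=E_w$ it is
the annihilator of $\{S^iw:i\ge0\}$, so $r_{E_w}=r_w$.

Suppose that $E$ is $\tp$-continuous. Let $\mu$ be the product measure on $X$
whose marginals have density $\rho(t)=6t(1-t)$. For each monomial $\psi$ in
finitely many coordinates, define
\[
g_j^\psi=-\int_XE(x)\Bigl(\partial_j\psi(x)
+\psi(x)\frac{\rho'(x_j)}{\rho(x_j)}\Bigr)\,d\mu(x),
\qquad
H_E=\bigl(g^\psi_{i+j}\bigr)_{(\psi,i),\,j}.
\]
The integrals converge absolutely. If $E$ has bounded continuous partial
derivatives, integration by parts gives
$g_j^\psi=\int\psi\,\partial_jE\,d\mu$. In particular, $H_{E_w}$ is a stack of
positive multiples of $(w_{i+j})$.

\subsection{Topological facts}

Covering dimension is defined by finite open covers: $\dim Z\le k$ if every such
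cover has a finite open refinement in which no point lies in more than $k+1$
sets. We use the following classical facts \cite{hw,kechris}.

\begin{enumerate}
\item[(T1)] If a finite open cover of $[0,1]^q$ has no member meeting two
opposite faces, then some point lies in $q+1$ members (Lebesgue).
\item[(T2)] A continuous injection of an open subset of $\R^k$ into $\R^k$ has
open image (Brouwer).
\item[(T3)] We have $\dim\R^k=k$, and a subset of $\R^k$ of dimension at least
$k$ has nonempty interior (Menger--Urysohn).
\item[(T4)] A Borel map from a Polish space to $\R^k$ has a continuous
restriction to some comeager subset.
\end{enumerate}

\section{Sharp memory dimension for nonlinear criteria}\label{sec:exact}

\begin{theorem}[Temporal rank is the exact memory dimension]\label{thm:main}
Let $E:X\to\R$ be mixture continuous.
\begin{enumerate}
\item[(i)] $\kc(E)=\kb(E)=r_E$.
\item[(ii)] If $r=r_E<\infty$, there are a linear map $L:\ell^\infty\to\R^r$, a
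matrix $A$, a vector $b$, and a map $\phi$ such that $E=\phi\circ L$ on $X$ and
\begin{equation}\label{eq:backup}
L\Bigl(c\oplus\sum_ip_ix^i\Bigr)=cb+A\sum_ip_i\,Lx^i
\end{equation}
for every current reward $c$ and every finite mixture of streams.
\item[(iii)] If $E$ is uniformly $\ti$-continuous, then $k_{\ti}(E)=r_E$. If $E$
is $\tp$-continuous, then
\[
k_{\tp}(E)=k_{\ti}(E)=r_E=\rank H_E,
\]
and the coordinates of $L$ in {\rm(ii)} can be taken to be sequences in $\ell^1$
that span an $S$-invariant space.
\end{enumerate}
\end{theorem}

For $E=E_w$, part (iii) is Theorem~3.2 of \cite{xu}. The proof of
Theorem~\ref{thm:main} is assembled in Section~\ref{sec:proof}. Until then, $C$
denotes $X$ or $\Xo$, and $Z$ is a Hausdorff space.

\subsection{Mixing produces invariant directions}

\begin{lemma}[Invariant directions]\label{lem:directions}
Let $f:C\to Z$ be mixture continuous.
\begin{enumerate}
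\item[(a)] We have $d\in N(f)$ if and only if, for each $u\in\Xo$,
$f(u+td)=f(u)$ for all sufficiently small $|t|$. The set $N(f)$ is a linear
subspace.
\item[(b)] Let $x,x'\in X$. Suppose that, for arbitrarily small $p>0$,
\[
f(px+(1-p)y)=f(px'+(1-p)y)\qquad\text{for all }y\in\Xo.
\]
Then $x'-x\in N(f)$.
\item[(c)] If $f$ is $\ti$-continuous, then $N(f)$ is norm closed. If $f$ is
$\tp$-continuous, then $N(f)$ is weak$^*$ closed.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The condition is necessary. If it holds, then $f$ is locally constant, hence
constant, on each segment in $\Xo$ parallel to $d$. For general $u,u'\in C$ with
$u'-u\in\R d$, apply this to $(1-\eta)u+\eta\m$ and $(1-\eta)u'+\eta\m$ and let
$\eta\downarrow0$. The set $N(f)$ is closed under scalar multiples. If
$d_1,d_2\in N(f)$ and $u\in\Xo$, then
$f(u+td_1+td_2)=f(u+td_1)=f(u)$ for small $|t|$. Hence $d_1+d_2\in N(f)$.

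(b) Put $d=x'-x$ and fix $u\in\Xo$. There is $\eta\in(0,1)$ such that
\[
y=\frac{u+td-px}{1-p}\in\Xo\qquad\text{whenever }|t|\le\eta,\ 0\le p\le\eta.
\]
With this $y$, the hypothesis reads $f(u+td)=f(u+(t+p)d)$. Therefore
$f(u+jpd)=f(u)$ for all integers $j$ with $|jp|\le\eta$. As $p$ runs through the
available probabilities, the points $jp$ are dense in $[-\eta,\eta]$. Continuity
and (a) give $d\in N(f)$.

(c) Suppose that a bounded sequence $d^j\in N(f)$ converges to $d$ in norm or
coordinatewise, as appropriate. For $u\in\Xo$ and small $|t|$, all the streams
$u+td^j$ lie in $\Xo$, so $f(u+td)=\lim f(u+td^j)=f(u)$. Thus $d\in N(f)$. This
proves the first claim. On bounded sets, the weak$^*$ topology is the metrizable
topology of coordinatewise convergence. The Krein--\v Smulian theorem, which
says that a subspace with a weak$^*$ closed unit ball is weak$^*$ closed, gives
the second claim.
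\end{proof}

\subsection{Continuous encoders factor through linear statistics}

\begin{lemma}[Dimension count]\label{lem:dimension}
Let $f:C\to Z$ be mixture continuous, and let $M\subseteq\ell^\infty$ be a
subspace such that $f(u)=f(u')$ implies $u'-u\in M$. Then $\dim Z\ge\codim M$.
If $M\not\subseteq N(f)$, then $\dim Z\ge\codim M+1$.
\end{lemma}

\begin{proof}
First let $\zeta:[0,1]^q\to Z$ be continuous and send each pair of opposite
faces to disjoint sets. We claim that $\dim Z\ge q$. Choose one face from each
pair and remove the compact images of the chosen faces from $Z$. The $2^q$
choices give an open cover of $Z$. No member of a refinement meets the images of
two opposite faces. Pulling a finite open refinement back to the cube and
applying (T1) proves the claim.

Now let $d_1,\ldots,d_n$ be independent modulo $M$. For small $\eta>0$, the map
$s\mapsto f(\m+\eta\sum s_id_i)$ is a continuous injection on $[0,1]^n$. Hence
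$\dim Z\ge n$.

If $M\not\subseteq N(f)$, Lemma~\ref{lem:directions}(a) gives $u,u'\in\Xo$ with
$u'-u\in M$ and $f(u)\ne f(u')$. Set
\[
\zeta(s,t)=f\Bigl(u+t(u'-u)+\eta\sum_{i=1}^ns_id_i\Bigr),
\qquad (s,t)\in[0,1]^n\times[0,1].
\]
Equal values of $\zeta$ force equal values of $s$. This separates the images of
the first $n$ pairs of faces. For small $\eta$, the faces $t=0$ and $t=1$ are
mapped into disjoint neighborhoods of $f(u)$ and $f(u')$. Hence $\dim Z\ge n+1$.
\end{proof}

Mixing gives information only after a delay of one stage, which could cost one
dimension. The second part of Lemma~\ref{lem:dimension} recovers it.

\begin{lemma}[No loss from the delay]\label{lem:delay}
Let $\mathcal F$ be a nonempty family of mixture continuous maps $C\to Z$, and
put $M=\bigcap_{f\in\mathcal F}N(f)$. Suppose that, for every $f\in\mathcal F$,
$f(u)=f(u')$ implies $J(u'-u)\in M$. Then $JM\subseteq M$ and
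$\codim M\le\dim Z$.
\end{lemma}

\begin{proof}
If $d\in M$, then $f(\m)=f(\m+td)$ for small $t\ne0$, so $Jd\in M$. Thus $M$ is
contained in $M'=\{d:Jd\in M\}$. Since $J\ell^\infty$ is a hyperplane,
$\codim M\le\codim M'+1$. Lemma~\ref{lem:dimension} applies to $M'$ and each
$f\in\mathcal F$. If $M'=M$, its first part finishes the proof. Otherwise
$M'\not\subseteq N(f)$ for some $f$, and its second part gives
$\codim M'+1\le\dim Z$.
\end{proof}

\begin{theorem}[Rigidity of continuous encoders]\label{thm:rigid}
If $z\in\Cont_k$, then $N(z)$ is a $J$-invariant subspace of codimension at most
$k$. For all $x,x'\in X$,
\begin{equation}\label{eq:sandwich}
x'-x\in N(z)\ \Longrightarrow\ z(x)=z(x')\ \Longrightarrow\ J(x'-x)\in N(z).
\end{equation}
\end{theorem}

\begin{proof}
The first implication holds by definition. If $z(x)=z(x')$, then
$z(B[x])=z(B[x'])$ for every context. By Lemma~\ref{lem:directions}(b),
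$x'-x\in N(z(c\oplus\cdot))$ for every $c\in[0,1]$. This says that
$J(x'-x)\in N(z)$. Now apply Lemma~\ref{lem:delay} with $\mathcal F=\{z\}$.
\end{proof}

\subsection{Measurable encoders are continuous after one step}

The next argument adapts the Banach--Pettis proof that measurable homomorphisms
are continuous \cite{pettis}.

\begin{proposition}[Rigidity of measurable encoders]\label{prop:borel}
Let $z\in\Bor_k$. For each $c\in[0,1]$, the map $f_c(u)=z(c\oplus u)$ is mixture
continuous on $\Xo$. The subspace $M=\bigcap_cN(f_c)$ is $J$-invariant and has
codimension at most $k$. Moreover, $z(x)=z(x')$ implies $x'-x\in M$.
\end{proposition}

\begin{proof}
Let $u_j\to u$ in a polytope contained in $\Xo$, and let $F$ be the
finite-dimensional space parallel to that polytope. Choose an open parallelotope
$Q=-Q$ about $0$ in $F$ with $u+\overline Q\subseteq X$. By (T4), the map
$h\mapsto z(u+h)$ has a continuous restriction to a comeager set $G\subseteq Q$.

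Put $h_j=2(u_j-u)$. After discarding finitely many terms, $h_j\in\frac12Q$. By
the Baire category theorem, some $h\in\frac12Q$ satisfies $h\in G$ and
$h+h_j\in G$ for all $j$. The context
\[
B[x]=c\oplus\bigl(\tfrac12x+\tfrac12(u-h)\bigr)
\]
sends $u+h+h_j$ to $c\oplus u_j$ and $u+h$ to $c\oplus u$. Hence
\[
f_c(u_j)=T_B\bigl(z(u+h+h_j)\bigr)\longrightarrow T_B\bigl(z(u+h)\bigr)=f_c(u).
\]

If $z(x)=z(x')$, autonomy and Lemma~\ref{lem:directions}(b) give
$x'-x\in N(f_c)$ for every $c$. In particular, $f_c(u)=f_c(u')$ implies
$J(u'-u)\in M$. Lemma~\ref{lem:delay} with $\mathcal F=\{f_c\}$ proves the
remaining claims.
\end{proof}

No continuity in the current reward $c$ has been obtained. The sharp bound
therefore needs a further argument, which uses the Euclidean state space.

\begin{proposition}[Lower bound for measurable encoders]\label{prop:borel-lower}
If $z\in\Bor_k$ realizes a mixture continuous criterion $E$, then $r_E\le k$.
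\end{proposition}

\begin{proof}
If $k=0$, then $E$ is constant and $r_E=0$. Let $k\ge1$, and take $f_c$ and $M$
from Proposition~\ref{prop:borel}. Since $E(c\oplus u)=o(f_c(u))$ on $\Xo$,
Lemma~\ref{lem:directions}(a) gives $JM\subseteq N(E)$. The space $JM$ is
$J$-invariant, so $JM\subseteq N_E$ and
\[
r_E\le\codim JM=\codim M+1.
\]
Suppose that $r_E>k$. Then $\codim M=k$. Also $M\not\subseteq N(E)$, because
otherwise $M\subseteq N_E$. Choose $u,u'\in\Xo$ with $d=u'-u\in M$ and
$E(u)\ne E(u')$.

\emph{Case 1: $M\not\subseteq J\ell^\infty$.} Then $M+J\ell^\infty=\ell^\infty$,
so we can choose $d_1,\ldots,d_k\in J\ell^\infty$ independent modulo $M$. For
small $\eta>0$, define
\[
\zeta_t(s)=z\Bigl(u+td+\eta\sum_{i=1}^ks_id_i\Bigr),
\qquad t\in[0,1],\quad s\in(-1,1)^k.
\]
For fixed $t$ the current reward does not depend on $s$, so $\zeta_t$ is
continuous. Moreover, $\zeta_t(s)=\zeta_{t'}(s')$ forces $s=s'$. By (T2), each
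$\zeta_t$ has open image in $\R^k$. Countably many of these images, with
parameters $t_1,t_2,\ldots$, cover their union. For each $t$ we thus have
$\zeta_t(0)=\zeta_{t_j}(s)$ for some $j$ and $s$, and necessarily $s=0$. It
follows that $t\mapsto E(u+td)$ takes only countably many values. This is
impossible for a nonconstant continuous function on $[0,1]$.

\emph{Case 2: $M\subseteq J\ell^\infty$.} Now $M'=\{h:Jh\in M\}$ has codimension
$k-1$, and $f_c(v)=f_c(v')$ implies $v'-v\in M'$. Write $u=\bar c\oplus a$ and
$u'=\bar c\oplus a'$, where $a'-a\in M'$. For all $c$ in an interval about
$\bar c$ we have $E(c\oplus a)\ne E(c\oplus a')$, and hence
$M'\not\subseteq N(f_c)$. For these $c$, Lemma~\ref{lem:dimension} with
$Z=f_c(\Xo)$ gives $\dim f_c(\Xo)\ge k$. By (T3), each of these sets has
nonempty interior. They are pairwise disjoint, since streams with equal states
differ by an element of $M\subseteq J\ell^\infty$. But $\R^k$ does not contain
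uncountably many disjoint nonempty open sets.
\end{proof}

\subsection{Temporal rank is a Hankel rank}

\begin{lemma}[Hankel form of the temporal rank]\label{lem:hankel}
If $E$ is $\tp$-continuous, then $r_E=\rank H_E$.
\end{lemma}

\begin{proof}
Let $c_{00}$ denote the finitely supported sequences. We first show that, for
$d\in c_{00}$,
\begin{equation}\label{eq:weak}
d\in N(E)\quad\Longleftrightarrow\quad
\sum_jg_j^\psi d_j=0\ \text{ for all monomials }\psi.
\end{equation}
Suppose that $d$ is supported in $\{0,\ldots,n-1\}$. Split $x=(u,y)$ with
$u\in[0,1]^n$, write $\psi(x)=\psi_1(u)\psi_2(y)$, and put
$\rho_n(u)=\prod_{j<n}\rho(u_j)$. Then
\[
\sum_jg_j^\psi d_j=-\int\psi_2\,G_{\psi_1}\,d\mu,
\qquad
G_{\psi_1}(y)=\int_{[0,1]^n}E(u,y)\,\partial_d(\psi_1\rho_n)(u)\,du.
\]
The function $G_{\psi_1}$ is continuous, polynomials are dense in $C(X)$, and
$\mu$ has full support. The right side of \eqref{eq:weak} therefore holds
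exactly when $G_{\psi_1}\equiv0$ for every polynomial $\psi_1$.

If $d\in N(E)$, this follows by integrating along chords parallel to $d$,
because $\rho_n$ vanishes on the boundary of the cube. Conversely, polynomials
are dense in $C^1([0,1]^n)$, so we may take $\psi_1=\chi/\rho_n$ with
$\chi\in C_c^\infty((0,1)^n)$. Then $\partial_dE(\cdot,y)=0$ as a distribution,
for every $y$. By continuity, $E(\cdot,y)$ is constant on all chords parallel to
$d$. This proves \eqref{eq:weak}.

Applying \eqref{eq:weak} to each $J^id$ shows that the kernel of $H_E$ on
$c_{00}$ is $N_E\cap c_{00}$. Hence $\rank H_E\le r_E$. If the rank is finite,
then $c_{00}\subseteq N_E+F$ for a space $F$ of dimension $\rank H_E$. The space
$N_E$ is weak$^*$ closed by Lemma~\ref{lem:directions}(c) and the weak$^*$
continuity of $J$. So is $N_E+F$. Since $c_{00}$ is weak$^*$ dense,
$N_E+F=\ell^\infty$ and $r_E\le\rank H_E$.
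\end{proof}

\subsection{Proof of the characterization}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $z\in\Cont_k$ realizes $E$, then $N(z)\subseteq N(E)$. By
Theorem~\ref{thm:rigid}, $N(z)$ is $J$-invariant, so it lies in $N_E$, and
$r_E\le k$. Together with Proposition~\ref{prop:borel-lower}, this proves all
the lower bounds.

Let $r=r_E<\infty$, and let $L:\ell^\infty\to\R^r$ be a linear surjection with
kernel $N_E$. Since $JN_E\subseteq N_E$, there is a matrix $A$ with $LJ=AL$.
With $b=Le_0$ we obtain \eqref{eq:backup}. Since $N_E\subseteq N(E)$, we have
$E=\phi\circ L$ on $X$ for some $\phi$. The encoder $L|_X$ has the affine updates
\[
T_B(v)=pAv+cb+(1-p)ALy,
\]
so it lies in both $\Cont_r$ and $\Bor_r$. This proves (i) and (ii).

Suppose also that $E$ is uniformly $\ti$-continuous. By
Lemma~\ref{lem:directions}(c), $N_E$ is norm closed, so $L$ is bounded and open.
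Hence $\phi$ is continuous on $L(\Xo)$. For $0<\eta<1$, the function
$v\mapsto\phi((1-\eta)v+\eta L\m)$ is therefore continuous on $L(X)$. Uniform
continuity of $E$ makes these functions converge uniformly to $\phi$ as
$\eta\downarrow0$. Thus $\phi$ is continuous on $L(X)$, and $k_{\ti}(E)=r$.

Finally, a $\tp$-continuous criterion is uniformly $\ti$-continuous, by
compactness. In this case $N_E$ is weak$^*$ closed, so the coordinates of $L$
belong to $\ell^1$ and are $\tp$-continuous on $X$. Their span is $S$-invariant
because $LJ=AL$. Hence $k_{\tp}(E)=r$. Lemma~\ref{lem:hankel} identifies $r_E$
with $\rank H_E$ whether or not it is finite.
\end{proof}

\subsection{Scalar sufficiency and contextual order}

In \cite{xu}, the class $\mathsf S_\tau^{\mathrm{aut}}$ consists of the
$\tau$-continuous criteria with $E(B[x])=W_B(E(x))$ for continuous maps $W_B$.
Its subclass $\mathsf O_\tau^{\mathrm{aut}}$ requires every $W_B$ to be
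nondecreasing. The two classes are separated there by an example. Rigidity
determines both of them.

\begin{corollary}[Classification of scalar recursions]
Let $\tau\in\{\tp,\ti\}$. A nonconstant criterion belongs to
$\mathsf S_\tau^{\mathrm{aut}}$ if and only if it has one of the following forms.
\begin{enumerate}
\item[(a)] $E(x)=\phi(x_0)$, with $\phi$ continuous.
\item[(b)] $E=\phi\circ\ell$, where $\phi$ is continuous and strictly monotone
on $\ell(X)$, and $\ell\ne0$ is a linear functional that is $\tau$-continuous on
$X$ and satisfies $\ell J=\gamma\ell$ with $0<|\gamma|\le1$.
\end{enumerate}
In {\rm(b)}, $\ell$ is a multiple of $\sum\gamma^nx_n$ if $|\gamma|<1$, and
$|\gamma|=1$ is possible only for $\tau=\ti$. The criterion belongs to
$\mathsf O_\tau^{\mathrm{aut}}$ exactly in case {\rm(a)} and in case {\rm(b)}
with $\gamma>0$.
\end{corollary}

\begin{proof}
Let $E\in\mathsf S_\tau^{\mathrm{aut}}$, and apply Theorem~\ref{thm:rigid} to
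$z=E$. With Lemma~\ref{lem:directions}(c), it gives $N(E)=\ker\ell$ for a
bounded functional $\ell\ne0$, which lies in $\ell^1$ if $\tau=\tp$. Invariance
gives $\ell J=\gamma\ell$, and $\|J\|=1$ gives $|\gamma|\le1$. Write
$E=\phi\circ\ell$. Every compact subinterval of $\ell(X)$ is the affine image of
a segment in $X$, so $\phi$ is continuous. If $\gamma\ne0$, then
\eqref{eq:sandwich} makes $\phi$ injective. For all $q\ge1$,
\[
\ell(x)=\ell(e_0)\sum_{n<q}\gamma^nx_n+\gamma^q\ell(S^qx).
\]
This identifies $\ell$ when $|\gamma|<1$, and $\gamma=0$ gives (a). When
$|\gamma|=1$, boundedness forces $\ell(e_0)=0$. Then $\ell$ vanishes on $c_{00}$
and is not in $\ell^1$.

Conversely, $W_B$ is constant in case (a). In case (b) it is
$v\mapsto\phi(p\gamma\phi^{-1}(v)+\beta_B)$ for a constant $\beta_B$. These maps
are continuous, and they are all nondecreasing exactly when $\gamma>0$.
\end{proof}

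\subsection{Interpretation}

It is left open in \cite{xu} whether one-hole realizability yields a backup with
several successors. For mixture continuous criteria, \eqref{eq:backup} shows
that it does, with no increase in dimension. The temporal rank is also easy to
compute in familiar cases.

\paragraph{Multiple discount factors.}
For a finite nonempty set $\Delta\subset(0,1)$, let
$E=\min_{\delta\in\Delta}\ell_\delta$, where
$\ell_\delta(x)=(1-\delta)\sum\delta^nx_n$; compare \cite{ce}. The functionals
$\ell_\delta$ are independent and agree at $\m$. Each is therefore the unique
minimizer on a nonempty open subset of $\Xo$. Hence
$N(E)=\bigcap\ker\ell_\delta$, and $r_E=|\Delta|$.

\paragraph{Discounted utility of expected rewards.}
Let $E(x)=\sum\delta^nU(x_n)$, with $0<\delta<1$ and $U$ continuous. Suppose
that $d\in N(E)\cap c_{00}$ and $d_j\ne0$. Varying only $x_j$ in the identity
$E(x+td)=E(x)$ shows that $U(a+h)-U(a)$ does not depend on $a$, for $a$ in any
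compact subinterval of $(0,1)$ and small $|h|$. Thus $U$ is affine. For every
nonaffine $U$, it follows that $N(E)$ has infinite codimension and $r_E=\infty$.
Yet $E(c\oplus x)=U(c)+\delta E(x)$ is a scalar recursion for deterministic
prefixes.

\paragraph{Long-run average.}
Let $E(x)=\liminf_n\frac1n\sum_{j<n}x_j$, which is Lipschitz for the sup norm.
Testing at $\m$ in both directions shows that $N(E)$ consists of the sequences
with Ces\`aro limit zero. The indicators of infinitely many disjoint sets of
upper density one are independent modulo $N(E)$. Hence $r_E=\infty$, whereas
every Banach limit has temporal rank one.

\begin{remark}[An external clock]
A clock reduces every weighted criterion to a scalar recursion \cite{xu}. It
cannot do the same for the last two examples. Suppose that each $E(B[x])$ is
determined by $B$ and a mixture continuous time-one state $z_1(x)\in Z$. By
Lemma~\ref{lem:directions}(b), $z_1(x)=z_1(x')$ implies $J(x'-x)\in N(E)$.
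Lemma~\ref{lem:dimension} then gives $\dim Z\ge\codim N(E)-1$, which is infinite
in both examples.
\end{remark}

\section{Optimal approximate compression}\label{sec:approx}

Let $\ec_k(E)$ and $\eb_k(E)$ be the infima of
\[
\sup_{x\in X}|E(x)-o(z(x))|
\]
over all output maps $o$ and all $z\in\Cont_k$ or $z\in\Bor_k$, respectively.
For a subspace $\W\subseteq\ell^1$, let $\W^\perp$ be its annihilator in
$\ell^\infty$, and put
\[
\omega_\W(E)=\sup\{|E(x)-E(x')|:x,x'\in X,\ x'-x\in\W^\perp\}.
\]

\begin{theorem}[Exact approximation errors]\label{thm:approx}
If $E$ is $\tp$-continuous and $k\ge0$, then
\begin{equation}\label{eq:general}
\ec_k(E)=\tfrac12\inf\{\omega_\W(E):\W\subseteq\ell^1,\ S\W\subseteq\W,\
\dim\W\le k\}.
\end{equation}
For every $w\in\ell^1$,
\begin{equation}\label{eq:weighted}
\ec_k(E_w)=\tfrac12D_k(w)\quad(k\ge0),
\qquad
\eb_k(E_w)=\tfrac12D_k(Sw)\quad(k\ge1).
\end{equation}
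All these infima can be approached with Euclidean states, continuous updates,
and continuous outputs. For $\ec_k$, the encoder can also be taken linear and
$\tp$-continuous.
\end{theorem}

The subspaces supplied by rigidity need not be weak$^*$ closed. The following
lemma replaces them by annihilators of summable weights.

\begin{lemma}[Reduction to summable weights]\label{lem:dual}
Let $M\subseteq\ell^\infty$ be a $J$-invariant subspace of codimension at most
$k$. There is an $S$-invariant subspace $\W\subseteq\ell^1$ of dimension at most
$k$ such that every element of the unit ball of $\W^\perp$ is a coordinatewise
limit of elements of the unit ball of $M$.
\end{lemma}

\begin{proof}
Let $c_0$ be the space of null sequences, and let $\W$ be the annihilator of
$M\cap c_0$ in $\ell^1=c_0^*$. The space $M\cap c_0$ is $J$-invariant and has
codimension at most $k$ in $c_0$. Hence $\W$ is $S$-invariant and
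$\dim\W\le k$. By the Hahn--Banach theorem, for every $w\in\ell^1$,
\begin{equation}\label{eq:dual}
\sup_{d\in M\cap c_0,\ \|d\|_\infty\le1}\langle w,d\rangle
=\dist_{\ell^1}(w,\W)
=\sup_{d\in\W^\perp,\ \|d\|_\infty\le1}\langle w,d\rangle.
\end{equation}
The two convex balls thus have the same support function on $\ell^1$, and hence
the same weak$^*$ closure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
\emph{Continuous encoders.} Suppose that $z\in\Cont_k$ achieves error
$\varepsilon$. By Theorem~\ref{thm:rigid}, Lemma~\ref{lem:dual} applies to
$M=N(z)$. Let $x,x'\in X$ with $d=x'-x\in\W^\perp$. Choose $d^j\in M$ with
$\|d^j\|_\infty\le1$ and $d^j\to d$ coordinatewise. Let $x^j_n$ be the point
nearest to $x_n$ in the nonempty interval $[0,1]\cap[-d^j_n,1-d^j_n]$. Then
$x^j$ and $x^j+d^j$ lie in $X$, and they converge to $x$ and $x'$ in $\tp$. They
have the same state, so their values differ by at most $2\varepsilon$. In the
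limit, $\omega_\W(E)\le2\varepsilon$.

Conversely, given an $S$-invariant $\W$ of dimension at most $k$, let the
coordinates of $L$ be a basis of $\W$. Then $L|_X$ is autonomous with affine
updates. Let $E^+(v)$ and $E^-(v)$ be the maximum and minimum of $E$ on
$\{x\in X:Lx=v\}$. By compactness, $E^+$ is upper semicontinuous and $E^-$ is
lower semicontinuous on $L(X)$. Also
\[
E^+-\tfrac12\omega_\W(E)\le E^-+\tfrac12\omega_\W(E).
\]
On a metric space, a continuous function can be inserted between an upper
semicontinuous function and a larger lower semicontinuous one \cite{tong}. Such
a function is an output with error at most $\frac12\omega_\W(E)$. This proves
\eqref{eq:general}.

The set $X-X$ is the unit ball of $\ell^\infty$, so Hahn--Banach gives
$\omega_\W(E_w)=\dist_{\ell^1}(w,\W)$. The union of the admissible spaces $\W$
is $\{v\in\ell^1:r_v\le k\}$. This proves the first identity in
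\eqref{eq:weighted}.

\emph{Measurable encoders, lower bound.} Suppose that $z\in\Bor_k$ achieves
error $\varepsilon$ for $E_w$, and take $M$ from Proposition~\ref{prop:borel}.
If $d\in M$ and $\|d\|_\infty<1$, the two streams $0\oplus(\m\pm d/2)$ have the
same state. Their values differ by $\langle Sw,d\rangle$. Applying
\eqref{eq:dual} to $Sw$ gives
$2\varepsilon\ge\dist_{\ell^1}(Sw,\W)\ge D_k(Sw)$.

\emph{Measurable encoders, upper bound.} Fix $v\in\ell^1$ with $r_v\le k$, and
fix $\eta>0$. We first find $a\in\ell^1$ with $r_a\le k$ and
$\|Sa-v\|_1\le\eta$. For $v=0$, take $a=0$. Otherwise let $R$ be the restriction
of $S$ to $\operatorname{span}\{S^iv:i\ge0\}$. Since $R^n\to0$, its spectral
radius is less than one. For small $\theta\ne0$, the operator
$R_\theta=R+\theta I$ is invertible, and its powers obey a geometric decay bound
that is uniform in $\theta$. The sequence
\[
a_n=(R_\theta^{\,n-1}v)_0,\qquad n\ge0,
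\]
is summable and has Hankel rank at most $k$. By dominated convergence,
$Sa\to v$ in $\ell^1$ as $\theta\to0$. Fix a sufficiently small $\theta$.

Let $L:X\to\R^k$ be the linear realization of $E_a$ from
Theorem~\ref{thm:main}, padded with zeros if necessary. Choose a Borel map
$q:[0,1]\to[0,1]$ with finite range such that $|w_0-a_0|\,|q(c)-c|\le\eta$ for
all $c$. Define
\[
z(x)=Lx+q(x_0)\,\xi,
\]
where $\xi\in\R^k$ is so long that the finitely many resulting translates of the
compact set $L(X)$ are disjoint. Both $Lx$ and $q(x_0)$ are then continuous
functions of $z(x)$. Since $z(B[x])=L(B[x])+q(c)\xi$, we have $z\in\Bor_k$. The
continuous output
\[
E_a(x)+(w_0-a_0)\,q(x_0)+\tfrac12\sum_{n\ge1}(w_n-a_n)
\]
has error at most
$\eta+\frac12\|Sw-Sa\|_1\le\frac32\eta+\frac12\|Sw-v\|_1$. Taking the infimum
over $\eta$ and $v$ completes the proof.
\end{proof}

\subsection{Interpretation}

For weighted criteria, a continuous nonlinear state gains nothing over a linear
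state of the same dimension, not even a constant factor in the error. A
measurable state gains exactly one thing: it can store a rounded current reward
without using a coordinate. Putting one term in front of a sequence raises its
Hankel rank by at most one, so \eqref{eq:weighted} gives
\[
\ec_{k+1}(E_w)\le\eb_k(E_w)\le\ec_k(E_w),\qquad k\ge1.
\]
For the quasi-hyperbolic weights $w=(1,\beta\delta,\beta\delta^2,\ldots)$ with
$0<\beta,\delta<1$, we have $r_{Sw}=1$ and $r_w=2$. Thus $\eb_1(E_w)=0$, and
Theorem~\ref{thm:main} shows that this infimum is not attained.

Formula \eqref{eq:general} can also be evaluated for nonlinear criteria. For
$E(x)=\max_n\delta^n|2x_n-1|$ with $0<\delta<1$, it gives
$\ec_k(E)=\delta^k/2$. Indeed, $\W=\operatorname{span}\{e_0,\ldots,e_{k-1}\}$
has $\omega_\W(E)\le\delta^k$. Conversely, for every admissible $\W$, the space
$\W^\perp$ contains some $d$ of norm one supported in $\{0,\ldots,k\}$. Then
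$E(\m)=0$ and $E(\m+d/2)\ge\delta^k$.

\section{Necessity of the hypotheses}\label{sec:sharp}

\subsection{Small branching probabilities}

\begin{proposition}\label{prop:small}
Let $P\subseteq[0,1]$, and require updates only for contexts with $p\in P$. The
identity $\kc(E)=r_E$ then holds for every $\tp$-continuous $E$ if and only if
$P$ contains arbitrarily small positive numbers.
\end{proposition}

\begin{proof}
The proof of Theorem~\ref{thm:rigid} uses contexts only through
Lemma~\ref{lem:directions}(b). This gives sufficiency.

For necessity, choose $\eta\in(0,\frac12]$ with $p\ge2\eta$ for every positive
$p\in P$. Writing $t^+=\max(t,0)$, define
\[
E(x)=(\eta-x_0)^+(x_1-1+\eta)^+,\qquad z(x)=E(x)-(x_0-\tfrac12)^+.
\]
Here $N(E)=\{d:d_0=d_1=0\}$, so $r_E=2$. The two terms of $z$ are never nonzero
together. Hence $z(x)$ determines both $E(x)$ and $\max(x_0,\frac12)$. Moreover,
\[
z(B[x])=(\eta-c)^+\bigl(px_0+(1-p)y_0-1+\eta\bigr)^+-(c-\tfrac12)^+.
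\]
For $p=0$ this does not depend on $x$. For $p\ge2\eta$, the factor containing
$x_0$ vanishes whenever $x_0\le\frac12$. In both cases $z(B[x])$ is a function
of $\max(x_0,\frac12)$. Thus $z$ is a continuous one-dimensional realization.
\end{proof}

\subsection{Regularity of the encoder and the updates}

Neither regularity requirement in $\Bor_k$ can be dropped. Part (a) below is the
Borel version of a remark in \cite{xu}. Part (b) uses a $2$-adic absolute value
on the reals, a device familiar from Monsky's theorem \cite{monsky}.

\begin{proposition}
Every $\tp$-continuous criterion has an autonomous realization in $\R$ of each
of the following kinds:
\begin{enumerate}
\item[(a)] with Borel encoder, Borel updates, and Borel output;
\item[(b)] with continuous updates and continuous output, and an encoder that
need not be measurable.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), take a Borel isomorphism $z:X\to[0,1]$, and put $T_B=zBz^{-1}$ and
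$o=Ez^{-1}$.

For (b), let $K$ be an algebraic closure of $\mathbb Q_2$ with its $2$-adic
absolute value. It is a separable ultrametric field. It is also algebraically
closed, of characteristic zero, and of cardinality $|\R|$. The axiom of choice
therefore gives a field embedding $\iota:\R\to K$. Equip $\R$ with the separable
metric
\[
|a-a'|+|\iota a-\iota a'|_2 .
\]
This topology refines the usual one, and every real affine map is continuous for
it. The sets
\[
\{a':|a'-a|<2^{-n},\ |\iota a'-\iota a|_2\le2^{-n}\},\qquad n\ge1,
\]
form an open neighborhood base at $a$. They are also closed, because the
endpoints $a\pm2^{-n}$ are at $2$-adic distance $2^n$ from $a$.

Give $X$ the product of these topologies. It is then separable and metrizable,
and it has a base of clopen sets. Every such space embeds homeomorphically in
the Cantor set \cite{kechris}. Let $z$ be an embedding. In this topology $E$ is
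continuous, and so is every context, since each of its coordinates is an affine
function of one coordinate. Hence $zBz^{-1}$ and $Ez^{-1}$ are continuous on
$z(X)\subseteq\R$.
\end{proof}

\section{Related work and discussion}\label{sec:related}

\subsection{Relation to realization and recursive-state theories}

The model and the weighted case of Theorem~\ref{thm:main}(iii) are due to Xu
\cite{xu}. Nonlinear realization theory usually constructs a canonical quotient
state or assumes extra regularity of the competing system \cite{sontag,go}.
Haskell \cite{haskell} constructs minimal quotient states for history-dependent
recursive preferences. Emerson \cite{emerson} bounds the dimension of $C^1$
causal realizations from below by the rank of a past-to-future derivative. Here
no differentiability is assumed, and the bound is attained.

Lemma~\ref{lem:directions} is close in spirit to the use of independence in
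utility theory. There, invariance under mixing leads to affine representations
\cite{hm,dmo,mmt}. It is also related to the description of congruences of
convex algebras by linear subspaces \cite{sw}. We do not claim that general
principle as new. In the present problem a mixture is available only behind a
prefix, and the sharp count comes from combining the principle with
Lemmas~\ref{lem:dimension} and~\ref{lem:delay}. Without mixtures, scalar
recursions include the nonlinear aggregators of Koopmans \cite{koopmans}.

For discounted return distributions, Rowland et al.\ \cite{rowland} showed that
finite Bellman-closed families of expectations reduce to moments. Cho et al.\
\cite{cho} treated nonlinear statistics under an additional unbiasedness
condition. Those results concern laws of returns, whereas ours concern streams
of expected rewards.

Comparisons between continuous nonlinear and linear information are classical in
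the nonrecursive setting \cite{kw,dhm}. For power-law memory, Song \cite{song}
obtains root-exponential approximation rates for linear states under forecast
risk. Theorem~\ref{thm:approx} gives identities for the uniform error, and its
competitors are nonlinear or discontinuous recursive states.

\subsection{Scope and limitations}

Rewards are scalar, and criteria are defined on the whole cube.
Theorem~\ref{thm:approx} allows error only in the output. It does not cover
schemes whose updates are themselves inexact, or which support only
deterministic prefixes. For a criterion that is $\ti$-continuous but not
uniformly so, we obtain $k_{\ti}(E)\ge r_E$ and Theorem~\ref{thm:main}(i)--(ii),
but we do not assert that the output is continuous on the boundary of the state
set. All results concern policy evaluation and make no claim about optimal
policies.

\section{Conclusion}

When a state must support both prefixing and mixing, nonlinearity cannot reduce
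its dimension, provided that the encoder is continuous, or is Borel and
Euclidean with continuous updates. A mixture continuous criterion has finite
memory in these classes exactly when it is a function of finitely many linear
statistics that are closed under the shift. Their least number is the memory
dimension. For product-continuous criteria this number is a Hankel rank, and the
same kind of linear statistics determine the best approximation by continuous
encoders.

\end{document}
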